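# Two-Sided Classification Bounds: Task Dimension and an Iterated-Logarithm Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distributions that are hard to distinguish but call for different labels force every learner to incur excess risk. The Fisher-glass classification theorem makes this a lower bound and matches it in one worked family. We determine how far the minimax risk can exceed the best bound of this kind. Our results cover all dominated convex families whose Bayes classifier is determined by $d$ affine task coordinates, with nuisance of any dimension and no margin condition. For a scalar task, the two-point bound equals the minimax excess risk up to universal constants at every sample size $n$. For $d\ge2$, the largest possible ratio between them has exact order $n\log(1+d/n)+\log^*n$, where $\log^*$ is the iterated logarithm. The last term is necessary already in a linear probability model with two task coordinates. It disappears under a power-law bound on decision separation. In regression models with label-preserving nuisance, these results express the finite-sample minimax risk through efficient information.

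## 1 Introduction

Weak task information can make classification difficult. Mansouri [1, Theorem 1] quantifies this through pairs of alternatives. Suppose that for each $0<t\le t_0$ a family contains two laws with Kullback–Leibler divergence at most $Kt^2\lambda$ and decision separation at least $c_et^q$, where $\lambda$ is the weakest efficient information. Then the minimax excess risk satisfies

$$
\mathfrak R(n)\ge \frac{c_e}{8e}\min\{t_0^q,(nK\lambda)^{-q/2}\}. \tag{1}
$$

That paper proves a matching upper bound for one family with one task parameter and one nuisance parameter. An audit also needs the converse in general: if no pair of alternatives is an obstacle, can a good classifier be learned?

Such converses are known for estimating a scalar affine functional over a convex model [2–4]. Classification requires a decision at every feature value, and the cost of a parameter error can vary arbitrarily across the family. General results for convex decision problems leave gaps that depend on the size of the decision space [5, 6]. We prove a converse for classification and identify the optimal gap.

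The paper makes three contributions:

- **A two-sided theorem.** The minimax excess risk of a convex task–nuisance family is bounded above and below by pairwise decision separation. The constants are universal, and the lower half contains (1).
- **The exact worst-case gap.** The ratio of minimax risk to the best two-point bound has worst-case order $1$ for $d=1$ and $d+\log^*n$ for $2\le d\le n$. We also determine it for $d>n$.
- **Risk formulas from efficient information.** For scalar tasks in linear probability models, we obtain the minimax risk up to constants without assuming a separation exponent. We also give a converse for logistic models.

## 2 Convex Task–Nuisance Families and Decision Separation

Let $\mathcal P$ be a nonempty family of laws of $Z=(X,Y)$, dominated by a $\sigma$-finite measure, with finitely many labels. Put $R_P(g)=P\{g(X)\ne Y\}$, $R_P^\star=\inf_gR_P(g)$ and $\mathcal E_P(g)=R_P(g)-R_P^\star$. The minimax excess risk is

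$$
\mathfrak R(n)=\inf_{\widehat g}\sup_{P\in\mathcal P}\mathbb E_{P^{\otimes n}}\mathcal E_P(\widehat g),
$$

where learners may randomize, as in [1]. Unsubscripted $C,C',c$ denote positive universal constants that may change between occurrences.

### 2.1 Label-Preserving Nuisance

We call $\mathcal P$ a **convex $d$-task family** if it is convex and there is an affine map $\theta:\mathcal P\to\mathbb R^d$ such that any two laws with the same value of $\theta$ share a Bayes classifier.

Variation at fixed $\theta$ is nuisance. It may be infinite-dimensional and may imitate a task change arbitrarily well. The worked family of [1] is a convex $1$-task family. Every convex family of affine dimension at most $d$ is a convex $d$-task family.

### 2.2 The Separation Modulus

The decision separation of two laws is

$$
\Delta(P,P')=\inf_g\{\mathcal E_P(g)+\mathcal E_{P'}(g)\}
=2R^\star_{(P+P')/2}-R^\star_P-R^\star_{P'}. \tag{2}
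$$

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This divergence is jointly convex, and $\mathrm{TV}^2\le H^2\le\min\{2,\mathrm{KL}\}$. The **separation modulus** is

$$
\omega(t)=\sup\{\Delta(P,P'):P,P'\in\mathcal P,\ H^2(P,P')\le t\}. \tag{3}
$$

The hypotheses of (1) imply $\omega(t)\ge c_e\min\{t_0^q,(t/(K\lambda))^{q/2}\}$.

## 3 Classification Difficulty from Pairs of Alternatives

We first bound the risk by the modulus and show that the bound is sharp. We then compute the modulus from efficient information.

### 3.1 A Two-Sided Classification Bound

Let $a_0=1$, $a_{j+1}=2^{a_j}$ and $\log^*n=\min\{j:a_j\ge n\}$. For a function $w\ge0$, define

$$
D_{d,n}(w)=\sum_{j=0}^{\lfloor\log_2d\rfloor}w\Big(\frac{2^j}n\Big),\qquad
\Psi_{d,n}(w)=D_{d,n}(w)+\mathbf 1_{d\ge2}\sum_{j=1}^{\log^*n}w\Big(\frac1{na_j}\Big),
$$

and set

$$
\Gamma(d,n)=n\log(1+d/n)+\mathbf 1_{d\ge2}\log^*n .
$$

**Theorem 1 (Two-sided classification difficulty).** *For all $d,n\ge1$ and every convex $d$-task family,*

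$$
\frac1{16}\,\omega(1/n)\ \le\ \mathfrak R(n)\ \le\ C\,\Psi_{d,n}(\omega)\ \le\ C'\,\Gamma(d,n)\,\omega(1/n). \tag{4}
$$

*In particular, $\mathfrak R(n)\asymp\omega(1/n)$ when $d=1$. The first inequality holds for every family.*

The first inequality is Le Cam's standard argument. It recovers (1) with $1/16$ in place of $1/(8e)$. The new content is the upper bound, proved in Appendix A. Its sums are geometric in the power-law setting of (1).

**Corollary 1 (Power-law separation).** *Suppose a convex $d$-task family satisfies $\omega(t)\le A\min\{t_0^q,(t/\lambda)^{q/2}\}$ for all $t>0$, where $A,t_0,\lambda,q>0$. Then*

$$
\mathfrak R(n)\le C_qA\min\Big\{t_0^q\log(2d),\ \Big(\frac d{n\lambda}\Big)^{q/2}\Big\}.
$$

Thus, for fixed $d$, bound (1) gives the minimax rate whenever its alternatives attain the modulus up to constants.

### 3.2 Sharpness in Dimension and Sample Size

**Theorem 2 (Exact order of the gap).** *The following hold with binary labels.*

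*(a) For all $d,n\ge1$, some convex $d$-task family has $\mathfrak R(n)\ge c\,\Gamma(d,n)\,\omega(1/n)>0$.*

*(b) Let $w:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, not identically zero, and constant on $[2,\infty)$. For all $d,n\ge1$, there are a convex $d$-task family and $\kappa>0$ with $\omega\le\kappa w$ and $\mathfrak R(n)\ge c\kappa D_{d,n}(w)$.*

*(c) For every $n\ge2048$, some convex $2$-task family has $\mathfrak R(n)\ge c\,\omega(1/n)\log^*n>0$. It is a finite-dimensional linear probability model with a fixed feature law and label probabilities in $[1/8,3/4]$.*

By (a), $\Gamma(d,n)$ is the optimal factor in (4). By (b), the dyadic sum is needed for every concave profile. In particular, the factor $d^{q/2}$ in Corollary 1 is optimal for $q\le2$ and $d\le n$.

Part (c) uses the curved boundary available to planar convex sets. The task coordinates are the first two moments of a distribution on $[0,1]$, and the decisions compare its variance with a rapidly decreasing sequence of thresholds. Two statistically close laws disagree substantially at only one threshold. Under a suitable prior, however, the learner remains uncertain at all of them. Order $\log^*n$ thresholds fit within the sampling budget. Appendix B gives both constructions.

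### 3.3 Efficient Information and Minimax Risk

Fix a feature law $Q$ and consider the binary model

$$
\eta_{\theta,\mu}(x)=P(Y=1\mid X=x)=\eta_0(x)+\theta^\top z(x)+\mu(x).
$$

Here $z\in L^2(Q)^d$, and $(\theta,\mu)$ ranges over a convex set $\mathcal C\subset\mathbb R^d\times\mathcal M$, where $\mathcal M$ is a closed subspace of $L^2(Q)$. Let $\Theta$ be the set of admissible task values. Put $v_0=\eta_0(1-\eta_0)$, and let $\Pi$ project onto $\mathcal M$ in the inner product $\mathbb E_Q[fg/v_0]$. With $\widetilde z=z-\Pi z$, the efficient information is $F=\mathbb E_Q[\widetilde z\widetilde z^\top/v_0]$. Define

$$
\Omega_F(t)=\sup_{\theta\pm u\in\Theta,\ u^\top Fu\le t}
2\,\mathbb E_Q\Big(|u^\top\widetilde z|-\big|\eta_0-\tfrac12+\theta^\top\widetilde z\big|\Big)_+ . \tag{5}
$$

**Proposition 1 (Risk from efficient information).** *Suppose that $\eta_0$ and all $\eta_{\theta,\mu}$ take values in $[\zeta,1-\zeta]$ for some $\zeta>0$, that $F\succ0$, and that laws with the same $\theta$ share a Bayes classifier. Suppose also that $(\theta,-\theta^\top\Pi z)\in\mathcal C$ for every $\theta\in\Theta$. Then (4) holds with $\Omega_F$ in place of $\omega$ and constants depending only on $\zeta$. For a scalar task, $\mathfrak R(n)\asymp_\zeta\Omega_F(1/n)$.*

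The operational model of [1] is logistic, so it need not be convex as a family of laws. A converse still holds if $d$ counts both task and nuisance coordinates.

**Proposition 2 (Logistic models).** *Fix $Q$ and $B>0$. Let $\operatorname{logit}\eta$ range over a convex set of functions bounded by $B$, of affine dimension at most $d$ in $L^2(Q)$. Then $\omega(1/n)/16\le\mathfrak R(n)\le C_B\,d\,\omega(1/n)$.*

Appendix C proves both propositions.

### 3.4 A Worked Family with Functional Nuisance

Let $0<\delta\le1/2$, and let $Q$ be any law on $[-1,1]$ with $Q[-\delta,\delta]>0$. Take

$$
\eta_{\theta,\mu}(x)=\tfrac12+\tfrac x4+\theta+\mu(x),
$$

where $|\theta|\le\delta/8$ and $\mu$ is any measurable function that vanishes on $[-\delta,\delta]$ and satisfies $|\mu|\le\delta/8$. The Bayes classifier is $\mathbf 1\{x\ge-4\theta\}$. Proposition 1 applies with $\zeta=1/8$, $\widetilde z=\mathbf 1\{|x|\le\delta\}$ and $F\asymp Q[-\delta,\delta]$. Uniformly in $Q$, $\delta$ and $n$,

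$$
\mathfrak R(n)\asymp\sup_{|\theta|+|u|\le\delta/8,\ nFu^2\le1}\mathbb E_Q\big(|u|-|X/4+\theta|\big)_+ . \tag{6}
$$

For uniform $Q$, the expectation is $2u^2$, so the risk has order $\min\{\delta^2,(n\delta)^{-1}\}$. This is the rate found in [1] for a single nuisance parameter. Formula (6) also covers feature laws with atoms, gaps or unbounded density near the boundary.

## 4 Related Work

**Attainability of two-point bounds.** The testing method is due to Le Cam [7]. Donoho and Liu [2] showed that a Hellinger modulus determines the rate for scalar linear functionals over convex models. Juditsky and Nemirovski [3] and Polyanskiy and Wu [4] obtained finite-sample versions with universal constants. Yata [8] uses a modulus to find minimax regret rules for one binary decision with Gaussian data. These are the closest precedents for the case $d=1$. Theorem 1 treats the Bayes classifier of any convex $d$-task family, and Theorem 2 shows that constant-factor attainability fails at $d=2$.

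**Convex decision problems and classification.** Foster et al. [5] bound regret through a convexified decision–estimation coefficient and the logarithm of the number of decisions. Chen et al. [6] introduce a fractional covering number and characterize convex problems up to polynomial factors. Their settings include interaction and are broader than ours. Our bound uses only pairs of laws and has an optimal gap. Setoudehtazangi and McLachlan [9] relate efficient information to excess risk asymptotically, under smoothness and transversality of the Bayes boundary.

**Proof ingredients.** The information chain rule for posterior decisions follows Russo and Van Roy [10], and Dong and Van Roy [11] combine it with parameter quantization. We repeat the quantization after each batch and charge its error to pairwise separation. Lemma A.3 adapts the merging argument for approximately convex functions, where entropy is the standard extremal example [12–14]. We also use Stein's averaging argument for symmetric subsets of convex bodies [15] and averaging in the style of Maurey's empirical method [16]. The product prior and the $\chi^2$ mixture calculation in Appendix B are standard lower-bound devices [17].

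## 5 Limitations

**Structure.** Some restriction on the family is necessary. A family of two laws with positive separation and $1/n<H^2<2$ has $\omega(1/n)=0<\mathfrak R(n)$. Regression models with an unknown feature law need not be convex, so Propositions 1 and 2 fix that law.

**Sharpness and computation.** For $d\ge2$, the results give the worst-case gap and need not determine the risk of a particular family up to constants. The extremal families depend on $n$ and have small absolute risk. The upper bound uses a minimax theorem, supplies no efficient algorithm, and has unoptimized constants.

## 6 Conclusion

In a convex family with a scalar task and label-preserving nuisance, pairs of alternatives determine classification difficulty up to universal constants. With several task coordinates, they determine it up to the factor $\Gamma(d,n)$, and no smaller order is possible. Neither conclusion depends on the nuisance dimension or on a margin condition.

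## Appendix A. Proof of the Two-Sided Bound

### A.1 Testing Reduction and Finite Priors

**Lower bound.** Suppose $H^2(P,P')\le1/n$, and let $p_n,p_n'$ be the densities of the product laws. Then $\int\sqrt{p_np_n'}=(1-H^2/2)^n\ge1/2$, so Cauchy–Schwarz gives $\int\min(p_n,p_n')\ge1/8$. The average of any learner's two excess risks is at least $\frac12\Delta(P,P')\int\min(p_n,p_n')$. This proves the first inequality in (4).

**Reduction to priors.** We use the following case of Fan's theorem [18]. If a real function on a product of convex sets is affine in each argument, and the first set is compact with the function continuous on it, then minimization over the first set commutes with the supremum over the second.

Identify a learner with its probabilities of predicting $y$ given the sample and $x$. These form a convex weak\* compact subset of $L^\infty$ of a dominating product measure. Each risk is affine and weak\* continuous there. Hence, for any dominated family,

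$$
\mathfrak R(n)=\sup_\pi B_n,\qquad B_k=\mathbb E R^\star_{\bar P_k}-\mathbb E R^\star_P . \tag{A.1}
$$

Here $\pi$ ranges over finitely supported priors, $P\sim\pi$, and $Z_1,Z_2,\dots$ are i.i.d. from $P$. We write $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$ and $\bar P_k=\mathbb E[P\mid\mathcal F_k]$. The formula for $B_k$ holds because the posterior-optimal classifier is Bayes for $\bar P_k$. The sequence $B_k$ is nonnegative and nonincreasing.

For the rest of this appendix, $\mathcal P$ is a convex $d$-task family.

### A.2 Removing Nuisance from the Bayes Risk

**Lemma A.1.** *Let $\mathcal Q\subset\mathcal P$ be the convex hull of finitely many laws. There is a continuous convex function $N$ on $\theta(\mathcal Q)$ such that $R_P^\star+N(\theta(P))$ is affine on $\mathcal Q$.*

*Proof.* The function $f=-R^\star$ is convex and Lipschitz on the finite-dimensional polytope $\mathcal Q$. Let $V$ be the space of directions in its affine hull along which $\theta$ is constant. Laws that share a Bayes classifier have zero separation. By (2) and continuity, $f$ is affine on segments parallel to $V$.

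Mollify $f$ at radius $\rho$ within the affine hull. The result $f_\rho$ is smooth and convex on the convex set of points more than $\rho$ from the relative boundary. For $v\in V$, we have $v^\top\nabla^2f_\rho\,v=0$. The Hessian is positive semidefinite, so $\nabla^2f_\rho\,v=0$. Thus $\partial_vf_\rho$ is a constant $l_\rho(v)$, where the linear functionals $l_\rho$ are uniformly bounded.

Let $l$ be a subsequential limit as $\rho\downarrow0$. Then $f(P+v)-f(P)=l(v)$ for $v\in V$ whenever both points are relatively interior. Shrinking toward an interior point extends this to all of $\mathcal Q$. Subtract from $f$ an affine function whose linear part extends $l$. The result is convex, continuous and constant on the fibers of $\theta$, so it equals $N\circ\theta$ with $N$ convex. Compactness of $\mathcal Q$ gives continuity of $N$. ∎

Write $N(P)$ for $N(\theta(P))$. Then

$$
\Delta(P,P')=N(P)+N(P')-2N\big(\tfrac{P+P'}2\big),\qquad B_k=\mathbb EN(P)-\mathbb EN(\bar P_k). \tag{A.2}
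$$

For a finitely supported random law $P$ with mean $\bar P$, define

$$
G=\mathbb EN(P)-N(\bar P),\qquad T=\mathbb EH^2(P,\bar P),\qquad \mathcal I=\mathbb E\,\mathrm{KL}(P\Vert\bar P).
$$

We use the standard identity

$$
\mathbb E\,\mathrm{KL}(P\Vert M)=\mathcal I+\mathrm{KL}(\bar P\Vert M). \tag{A.3}
$$

### A.3 From Pairs to Mixtures

**Lemma A.2.** *If $P$ has at most two support points, then $G\le\omega(t)(1+2\mathcal I/t)$ for every $t>0$.*

*Proof.* Let the support points be $P_0,P_1$, and put $P_s=(1-s)P_0+sP_1$. Write $G(s)$ and $\mathcal I(s)$ for the quantities under weights $(1-s,s)$. With $\Phi(s)=\mathrm{KL}(P_s\Vert P_{1/2})$, identity (A.3) gives $\mathcal I(s)=(1-s)\Phi(0)+s\Phi(1)-\Phi(s)$. Both $G$ and $\mathcal I$ are therefore continuous on $[0,1]$ and vanish at its endpoints.

Put $\delta_uf(s)=2f(s)-f(s-u)-f(s+u)$. Then

$$
\begin{aligned}
\delta_uG(s)&=\Delta(P_{s-u},P_{s+u}),\\
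\delta_u\mathcal I(s)&=\mathrm{KL}(P_{s-u}\Vert P_s)+\mathrm{KL}(P_{s+u}\Vert P_s)\ge\tfrac12H^2(P_{s-u},P_{s+u}).
\end{aligned}
$$

Fix $A>\omega(t)$, and suppose $f=G-2A\mathcal I/t$ has maximum $f(s)>A$. Then $0<s<1$. Let $u_0=\min(s,1-s)$.

If $H^2(P_{s-u_0},P_{s+u_0})\le t$, then $\delta_{u_0}f(s)\le\omega(t)$. But $f$ vanishes at one of $s\pm u_0$, so $\delta_{u_0}f(s)\ge f(s)>A$, a contradiction.

Otherwise, continuity gives $u<u_0$ with $H^2(P_{s-u},P_{s+u})=t$. Then $0\le\delta_uf(s)\le\omega(t)-A<0$, again a contradiction. Hence $f\le A$. Let $A\downarrow\omega(t)$. ∎

Bounding KL by $\chi^2$ gives $\mathcal I(1/2)\le\int\frac{(p_0-p_1)^2}{2(p_0+p_1)}\le H^2(P_0,P_1)$. Since $\Delta(P_0,P_1)=2G(1/2)$,

$$
\omega(s)\le(2+4s/t)\,\omega(t)\qquad(s\ge0,\ t>0). \tag{A.4}
$$

Let $\bar\omega$ be the least concave majorant of $\omega$ on $[0,\infty)$. It is nondecreasing, and

$$
\bar\omega(t)\le6\,\omega(t),\qquad \bar\omega(At)\le A\,\bar\omega(t)\qquad(t>0,\ A\ge1). \tag{A.5}
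$$

**Lemma A.3.** *For every finitely supported random law and every $t>0$,*

$$
G\le\omega(t)\big(\lceil\log_2(d+3)\rceil+2\mathcal I/t\big).
$$

*Proof.* Apply Carathéodory's theorem to the vectors $(\theta(P),N(P),\mathrm{KL}(P\Vert\bar P))\in\mathbb R^{d+2}$. It gives a distribution on at most $d+3$ support points with the same mean vector. This preserves $G$ and, by (A.3), does not increase $\mathcal I$.

Pair the atoms, possibly leaving one unpaired, and replace each pair by its weighted mean. By Lemma A.2 and (A.3), this lowers $\mathbb EN$ by at most $\omega(t)(1+2\iota/t)$, where $\iota$ is the decrease in $\mathcal I$. After at most $\lceil\log_2(d+3)\rceil$ rounds, one atom remains. Sum over the rounds. ∎

### A.4 Compressing a Random Law

Write $\operatorname{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma A.4.** *Let $P$ be finitely supported and $0<\varepsilon\le1/2$. There is a function $J$ of $P$ with $\operatorname{Ent}(J)\le9d\log(1/\varepsilon)$ and*

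$$
\mathbb EN(P)-\mathbb EN(\mathbb E[P\mid J])\le9\varepsilon G+\mathbf 1_{d\ge2}\,\bar\omega(24\varepsilon T).
$$

*Proof.* If $G=0$, take $J$ constant. Otherwise $G,T>0$. The point $\theta(\bar P)$ is relatively interior to the convex hull of the support of $\theta(P)$. Subtracting a supporting affine function of $N$ there gives a convex function $r\ge0$ on that hull with $\mathbb Er(\theta(P))=G$.

*Levels.* Put

$$
\Lambda=1+\big\lfloor r(\theta(P))/G+H^2(P,\bar P)/T\big\rfloor .
$$

Then $\mathbb E\Lambda\le3$. Comparison with the probabilities $2^{-h}$, $h\ge1$, gives $\operatorname{Ent}(\Lambda)\le3\log2$.

Fix a level $h$. Let $\mathcal A$ be the convex hull of the support points with $\Lambda=h$, and let $K=\theta(\mathcal A)$. By convexity, $0\le r\le hG$ on $K$, and any two laws in $\mathcal A$ have $H^2\le4hT$. We will cover $K$ by at most $(10/\varepsilon^2)^d$ convex cells, on each of which the oscillation of $r$ is at most

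$$
3\varepsilon hG+\mathbf 1_{d\ge2}\,\omega(8\varepsilon hT). \tag{A.6}
$$

*One dimension.* If $d=1$, split $K$ at a minimizer of $r$. Divide each monotone piece into at most $\lceil1/\varepsilon\rceil$ intervals with oscillation at most $\varepsilon hG$.

*Higher dimensions.* Work in the affine hull of $K$, of dimension $e\le d$. We may assume $e\ge1$. The function $y\mapsto\operatorname{vol}(K\cap(y-K))$ is supported on $2K$ and has integral $\operatorname{vol}(K)^2$. Hence there is $o\in K$ for which the symmetric body $K_0=(K-o)\cap(o-K)$ has volume at least $2^{-e}\operatorname{vol}(K)$.

Choose a maximal $\varepsilon^2/2$-separated subset of $K$ in the norm with unit ball $K_0$. The balls of radius $\varepsilon^2/4$ around its points have disjoint interiors and lie in a translate of $(1+\varepsilon^2/4)K$. There are at most $2^e(1+4/\varepsilon^2)^e\le(10/\varepsilon^2)^d$ points. The cells are the intersections of $K$ with the balls of radius $\varepsilon^2/2$ around them.

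For $x\in K$, put $x_s=(1-s)x+so$, so that $x_s+sK_0\subset K$. If $x,x'$ share a cell and $s\in\{\varepsilon,2\varepsilon\}$, then $x'_s-x_s\in\varepsilon sK_0$. Hence $x'_s=(1-\varepsilon)x_s+\varepsilon y$ for some $y\in K$. Convexity, applied also with $x$ and $x'$ exchanged, gives

$$
|r(x'_s)-r(x_s)|\le\varepsilon hG .
$$

Choose $P_x,P_o\in\mathcal A$ with task values $x,o$. By (A.2) and convexity of $H^2$,

$$
0\le r(x)-2r(x_\varepsilon)+r(x_{2\varepsilon})
=\Delta\big(P_x,(1-2\varepsilon)P_x+2\varepsilon P_o\big)\le\omega(8\varepsilon hT).
$$

The last two displays prove (A.6).

*The summary.* Let $J$ record $\Lambda$ and the first cell of that level containing $\theta(P)$. Its entropy is at most $3\log2+d\log(10/\varepsilon^2)\le9d\log(1/\varepsilon)$. The conditional mean of $\theta(P)$ lies in the recorded cell. Average (A.6), using $\mathbb E\Lambda\le3$ and concavity of $\bar\omega$. ∎

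The next lemma allows a summary with much less than $d$ units of information.

**Lemma A.5.** *In the setting of Lemma A.4, let $m\ge0$ be an integer. There is a finite-valued variable $J$, jointly distributed with $P$, such that $I(P;J)\le9d\,2^{-m}\log(1/\varepsilon)$ and*

$$
\mathbb EN(P)-\mathbb EN(\mathbb E[P\mid J])\le9\varepsilon G+\mathbf 1_{d\ge2}\,\bar\omega(24\varepsilon T)+m\,\bar\omega(4T).
$$

*Proof.* Take independent copies $P^{(1)}=P,P^{(2)},\dots,P^{(2^m)}$, and let $S_j$ average the first $2^j$. If $S_j'$ is an independent copy of $S_j$, then $\mathbb EH^2(S_j,S_j')\le4T$. Therefore

$$
\mathbb EN(S_j)-\mathbb EN(S_{j+1})=\tfrac12\mathbb E\Delta(S_j,S'_j)\le\bar\omega(4T).
$$

Apply Lemma A.4 to $S_m$, whose values of $G$ and $T$ do not exceed those of $P$. The resulting $J$ is symmetric in the copies, so $\mathbb E[P\mid J]=\mathbb E[S_m\mid J]$. Summing gives the loss bound. Independence and symmetry give

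$$
2^mI(P;J)\le I(P^{(1)},\dots,P^{(2^m)};J)\le\operatorname{Ent}(J). \qquad ∎
$$

### A.5 Alternating Compression and Observation

Fix a finitely supported prior and $n\ge1$, and put $n_0=\lfloor n/2\rfloor$. We may assume $B_{n_0}>0$, since otherwise $B_n=0$.

A **state** is a pair $(k,J)$ with $k\ge n_0$ and $J$ finite-valued, such that the observations after time $k$ are i.i.d. from $P$ conditionally on $(P,J,\mathcal F_k)$. Put $P_{k,J}=\mathbb E[P\mid J,\mathcal F_k]$ and

$$
\mathsf V=\mathbb EN(P_{k,J}),\qquad
\mathsf T=\mathbb EH^2(P_{k,J},\bar P_k),\qquad
\mathsf I=\mathbb E\,\mathrm{KL}(P_{k,J}\Vert\bar P_k).
$$

Then $\mathsf T\le\mathsf I=I(J;Z_{k+1}\mid\mathcal F_k)$.

**Lemma A.6.** *Given a state, $0<\varepsilon\le1/2$, an integer $m\ge0$ and a real $b>0$, there is a state $(k',J')$ with $k\le k'\le k+b$ and*

$$
\mathsf I'\le\frac{10d\log(1/\varepsilon)}{2^mb},\qquad
\mathsf V-\mathsf V'\le10\varepsilon B_{n_0}+\mathbf 1_{d\ge2}\,\bar\omega(24\varepsilon\mathsf T)+m\,\bar\omega(4\mathsf T). \tag{A.7}
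$$

*Proof.* Conditionally on $\mathcal F_k$, apply Lemma A.5 to $P_{k,J}$. This gives a channel from $J$ to a finite set. Relax the constant in its information bound from $9$ to $10$, and add $\varepsilon B_{n_0}$ to its loss bound.

This slack permits a measurable choice of channel. The conditional law of $(P,J)$ lies in a compact finite-dimensional simplex. For a fixed channel, the information and the loss are continuous on that simplex, and their upper bounds are lower semicontinuous. Each channel therefore works on a neighborhood, and finitely many channels suffice.

Draw $J'$ from the selected channel with independent randomness. By Jensen's inequality, the conditional value of $G$ has expectation $\mathsf V-\mathbb EN(\bar P_k)\le B_{n_0}$. Averaging the loss bound and using concavity of $\bar\omega$ proves the second inequality in (A.7) for $(k,J')$. Every $(k',J')$ with $k'\ge k$ is a state, and increasing $k'$ cannot decrease $\mathsf V'$.

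The chain rule and data processing give

$$
\sum_{i=k}^{k+\lfloor b\rfloor}I(J';Z_{i+1}\mid\mathcal F_i)\le I(J';J\mid\mathcal F_k)\le10d\,2^{-m}\log(1/\varepsilon).
$$

The sum has more than $b$ terms. Let $k'$ index a smallest one. ∎

*Proof of the upper bounds in Theorem 1.* Start from $(n_0,P)$, for which $\mathsf V=\mathbb EN(P)$ and $\mathsf T\le2$. Put $\varepsilon_0=2^{-8}$, $\tau=d/n$, $\ell=\lfloor\log_2d\rfloor$ and $L=\log^*n$. We call the two $\bar\omega$ terms in (A.7) the *cost* of a step. We will reach $\mathsf I\le C/n$ at total cost at most $C\Psi_{d,n}(\bar\omega)$. The bound on $\mathsf I'$ does not depend on the previous state, so constants do not accumulate between steps.

If $d=1$, one step with $(\varepsilon,m,b)=(\varepsilon_0,0,n/2)$ suffices and has zero cost. For $d\ge2$, use two phases.

*First phase: reaching $d/n$.* For $j=L,L-1,\dots,0$, take

$$
(\varepsilon,m,b)=(\varepsilon_0a_{j+1}^{-3},\ 0,\ n2^{-j-3}).
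$$

Since $\log(1/\varepsilon)\le Ca_j$ and $2^j\le a_j$, step $j$ ends with $\mathsf I\le C\tau a_j^2$. Consequently, step $j$ begins with $\mathsf T\le C\tau a_{j+1}^2$. For $j=L$, this follows instead from $\mathsf T\le2$ and $a_{L+1}\ge n$. By (A.5), the total cost is at most

$$
C\sum_{j=1}^{L+1}\bar\omega(\tau/a_j).
$$

The $a_j$ are distinct powers of two, so the terms with $a_j\le d$ sum to at most $2D_{d,n}(\bar\omega)$. The first term with $a_j>d$ is at most $\bar\omega(1/n)$. For every later term, $a_j\ge a_{j-1}^2>da_{j-1}$, so $\tau/a_j\le1/(na_{j-1})$. Thus this phase costs at most $C\Psi_{d,n}(\bar\omega)$ and ends with $\mathsf I\le C\tau$.

*Second phase: reaching $1/n$.* For $j=0,1,\dots$, as long as $2^j\le\ell$, take

$$
(\varepsilon,m,b)=(\varepsilon_02^{-j},\ 2^{j+2},\ n2^{-j-3}).
$$

Step $j$ ends with

$$
\mathsf I\le C\tau(j+1)2^j\,2^{-2^{j+2}}\le C\tau\,2^{-2^{j+1}}.
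$$

It therefore begins with $\mathsf T\le C\tau2^{-2^j}$, and its cost is at most

$$
C2^j\,\bar\omega(2^{\ell-2^j}/n)\le C'\sum_{2^{j-1}<i\le2^j}\bar\omega(2^{\ell-i}/n).
$$

These costs sum to at most $CD_{d,n}(\bar\omega)$. At the last step, $2^{j+1}\ge\ell+1$, so $\mathsf I\le C/n$.

*Closing the recursion.* In both cases, the budgets $b$ sum to at most $n/2$, and the values of $\varepsilon$ sum to at most $3\varepsilon_0$. Let $k\le n_0+n/2\le n$ be the final time. Apply Lemma A.3 conditionally on $\mathcal F_k$, with $t=1/n$:

$$
\mathsf V-\mathbb EN(\bar P_k)\le C(\ell+1)\,\omega(1/n)\le CD_{d,n}(\bar\omega).
$$

Add all the losses in (A.7). Since $30\varepsilon_0\le1/6$, there is a universal $C_1$ such that

$$
B_n\le B_k\le\tfrac16B_{n_0}+C_1\Psi_{d,n}(\bar\omega). \tag{A.8}
$$

For $n=1$, we have $k=n_0=0$, so $B_1\le B_0\le2C_1\Psi_{d,1}(\bar\omega)$. For $n\ge2$, inequality (A.5) and $n\le3n_0$ give $\Psi_{d,n_0}(\bar\omega)\le3\Psi_{d,n}(\bar\omega)$. Induction in (A.8) yields $B_n\le2C_1\Psi_{d,n}(\bar\omega)$. Equations (A.1) and (A.5) now prove the second inequality in (4).

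Finally, $\omega$ is constant on $[2,\infty)$, so (A.4) gives $\omega(2^j/n)\le6\min(2^j,2n)\,\omega(1/n)$. Moreover,

$$
\sum_{j=0}^{\ell}\min(2^j,2n)\asymp n\log(1+d/n). \tag{A.9}
$$

Each remaining term of $\Psi_{d,n}(\omega)$ is at most $\omega(1/n)$. This proves the third inequality. ∎

*Proof of Corollary 1.* Since $a_j\ge2^j$, summing geometric series gives $\Psi_{d,n}(\omega)\le C_qA(d/(n\lambda))^{q/2}$. Letting $t\to\infty$ in Lemma A.3 gives $B_n\le B_0\le At_0^q\lceil\log_2(d+3)\rceil$ for every finite prior. ∎

## Appendix B. Extremal Families

### B.1 Realizing a Prescribed Bayes Risk

Let $W$ be a polytope and let $\theta:W\to\mathbb R^d$ be affine. Let $p\mapsto Q_p$ be an injective affine map from $W$ to binary classification laws on a finite feature set, with label $0$ always Bayes. Suppose that, up to an affine function,

$$
N(p)=\int\big(u_x(\theta(p))\big)_+\,\rho(dx),
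$$

where $\rho$ is a finite nonzero measure and the affine functions $u_x$ are measurable in $x$ and uniformly bounded on $\theta(W)$. Put $\Delta_N(p,p')=N(p)+N(p')-2N((p+p')/2)$.

**Lemma B.1.** *For each $n\ge1$, there are a convex $d$-task family $\{P_p:p\in W\}$ and $\kappa>0$ such that*

$$
\omega(t)\le\kappa\sup\{\Delta_N(p,p'):H^2(Q_p,Q_{p'})\le2t\}.
$$

*For every finitely supported prior on $W$, with observations $Z_i$ drawn from $Q_p$,*

$$
\mathfrak R(n)\ge\frac\kappa2\,\mathbb E\big[N(p)-N(\mathbb E[p\mid Z_1,\dots,Z_n])\big].
$$

*Proof.* After scaling $N$, assume that $\rho$ is a probability measure and $|u_x|\le1$. On a disjoint feature set, let $Q'_p$ have feature law $\rho$ and label probability $\eta=\frac12+\frac14u_x(\theta(p))$. Put $P_p=(1-\gamma)Q_p+\gamma Q'_p$ with $\gamma=1/(2n)$.

Injectivity makes $\theta$ an affine function of $P_p$, and the Bayes classifier depends only on $\theta$. Since $\min(\eta,1-\eta)=\eta-\frac12(u_x)_+$, the Bayes risk is an affine function minus $\kappa N$, with $\kappa=\gamma/2$ in this normalization. Also $H^2(P_p,P_{p'})\ge\frac12H^2(Q_p,Q_{p'})$. This proves the first claim.

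With probability $(1-\gamma)^n\ge1/2$, independently of $p$, all observations come from $Q_p$. The posterior excess risk on this event gives the second claim. ∎

### B.2 The Dyadic Sum

*Proof of Theorem 2(b).* Put $\ell=\lfloor\log_2d\rfloor$, $\ell_0=(\ell-3)_+$ and $\ell_1=\min(\ell_0,\lfloor\log_2n\rfloor)$. Let $\widetilde w$ interpolate linearly through $(0,0)$ and the points $(2^j/n,w(2^j/n))$, $0\le j\le\ell_1$, and be constant afterwards. By concavity, $\widetilde w\le w$ and

$$
\widetilde w(t)=\sum_{j=0}^{\ell_1}c_j\min(1,nt/2^j)\quad\text{for some }c_j\ge0 .
$$

For $i\le\ell$, we have $\min(2^i/n,2)\le8\cdot2^{\ell_1}/n$. Hence $w(2^i/n)\le8\widetilde w(2^i/n)$ for $0\le i\le\ell$, and

$$
D_{d,n}(w)\le8\sum_jc_j(2+\ell-j). \tag{B.1}
$$

*Construction.* For each $0\le j\le\ell_1$, take $2^j$ blocks. Each carries a probability vector on $m_j=2^{1+\lfloor(\ell_0-j)/2\rfloor}$ symbols. The task consists of all these vectors. Its dimension is $1$ if $\ell_0=0$, and at most $\sum_j2^jm_j\le7\cdot2^{\ell_0}\le d$ otherwise.

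There are fewer than $2n$ blocks. Under $Q_p$, each block is selected with probability $1/(2n)$, and the feature records the block and a symbol drawn from its vector. The remaining mass goes to a blank feature. The label is $0$. Thus

$$
H^2(Q_p,Q_{p'})=\frac1{2n}\sum_{\text{blocks }\beta}H^2(p_\beta,p'_\beta).
$$

Let $\phi_m(u)=(u+1/m)\log(u+1/m)$ and define

$$
N(p)=\sum_jc_j2^{-j}\sum_{\beta\text{ in group }j}\ \sum_{i=1}^{m_j}\phi_{m_j}(p_\beta(i)).
$$

On $[0,1]$, $\phi_m(u)$ is an affine function plus $\int_0^1(u-v)_+\phi_m''(v)\,dv$, so Lemma B.1 applies.

*Separation.* The inequality $\log x\le x-1$ gives

$$
\phi_m(u)+\phi_m(u')-2\phi_m\big(\tfrac{u+u'}2\big)\le\frac{(u-u')^2}{u+u'+2/m}\le2(\sqrt u-\sqrt{u'})^2 .
$$

Before weighting, each block therefore contributes at most $2H^2(p_\beta,p'_\beta)\le4$. Summing gives $\Delta_N\le4\widetilde w(H^2(Q_p,Q_{p'}))$. Hence $\omega\le8\kappa w$.

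*Risk.* Give the blocks independent uniform priors on the vertices of their simplices. A block is unobserved with probability at least $1/2$, and its posterior is then uniform. Its unweighted contribution to the Jensen gap on this event is

$$
(1+1/m_j)\log(m_j+1)-2\log2\ \ge\ c\log m_j .
$$

The inequality holds because the left side is positive for every $m_j\ge2$ and is asymptotic to $\log m_j$. All other conditional gaps are nonnegative. Since $2+\ell-j\le10\log_2m_j$, Lemma B.1 and (B.1) give $\mathfrak R(n)\ge c\kappa D_{d,n}(w)$. Rename $8\kappa$ as $\kappa$. ∎

### B.3 The Iterated Logarithm

*Proof of Theorem 2(c).* Put $M_0=2$, $b_k=M_{k-1}^{10}$ and $M_k=2^{b_k}$. Let $L\ge1$ be the largest index with $b_L\le n/2$. Then $\sum_{j\le k}b_j\le2b_k$ for every $k$. Induction gives $b_k\le a_{2k+2}$, so $n<2b_{L+1}\le a_{2L+5}$. Thus $L\ge(\log^*n)/7$.

*Construction.* Let $p$ be any distribution of $U$ on the grid $\{i/M_L:0\le i<M_L\}$, and put

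$$
\theta(p)=(\mathbb E_pU,\ \mathbb E_pU^2).
$$

At level $k$, partition $[0,1)$ into $M_k$ equal half-open cells $A_{k,i}$. These partitions are nested. Under $Q_p$, level $k\in\{1,\dots,L\}$ is selected with probability $b_k/n$. The feature is then $(k,\sigma)$, with $\sigma$ uniform on $\{\pm1\}^{M_k}$, and

$$
\eta_p(k,\sigma)=\frac14+\frac18\sum_i\sigma_i\,p(A_{k,i}).
$$

The remaining mass goes to a blank feature with label probability $1/4$. Averaging over the signs gives

$$
H^2(Q_p,Q_{p'})\ge\frac{b_k}{64n}\sum_i\big(p(A_{k,i})-p'(A_{k,i})\big)^2 . \tag{B.2}
$$

Taking $k=L$ shows that $p\mapsto Q_p$ is injective. Set $N=\sum_{k=1}^LN_k$, where

$$
N_k(p)=\big(1-M_k^4\operatorname{Var}_pU\big)_+^{3/2}
=\frac{3M_k^2}4\int_{-1}^2\big(1-M_k^4\,\mathbb E_p(U-v)^2\big)_+\,dv .
$$

Since $\mathbb E_p(U-v)^2$ is affine in $\theta(p)$, Lemma B.1 applies with $d=2$. Its family has a fixed feature law, and its label probabilities are affine in $p$ and lie in $[1/8,3/4]$.

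*Separation.* Suppose $H^2(Q_p,Q_{p'})\le2/n$, and put $p''=(p+p')/2$. If every $N_k$ vanishes at both $p$ and $p'$, then $\Delta_N=0$. Otherwise, let $k$ be the largest index at which one of these values is positive, say $N_k(p)>0$. Levels above $k$ contribute zero to $\Delta_N$, and level $k$ contributes at most $2$.

We have $\operatorname{Var}_pU<M_k^{-4}$. By Chebyshev's inequality, $p$ gives mass at least $1-M_k^{-2}$ to a union $A$ of at most three consecutive level-$k$ cells containing its mean. By (B.2) and Cauchy–Schwarz,

$$
|p''(A)-p(A)|\le\tfrac12\sqrt{384/b_k}\le10/\sqrt{b_k}.
$$

Taking the second moment about the mean of $p$ gives

$$
\operatorname{Var}_{p''}U\le9M_k^{-2}+M_k^{-2}+10/\sqrt{b_k}\le20M_{k-1}^{-5}.
$$

For $1\le j<k$, it follows that $1-N_j(p'')\le30/M_j$. These levels contribute at most $\sum_{j\ge1}60/M_j<1$ in total. Hence

$$
\omega(1/n)\le3\kappa. \tag{B.3}
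$$

*Risk.* Take $p=\delta_U$, where $U$ is uniform on the grid points of $E_0\cup E_1$, with $E_0=[0,1/4)$ and $E_1=[3/4,1)$. Let $Q^\circ$ have the same feature law as $Q_p$ and constant label probability $1/4$. Then

$$
\int\frac{dQ_{\delta_u}}{dQ^\circ}\frac{dQ_{\delta_{u'}}}{dQ^\circ}\,dQ^\circ
=1+\frac1{12n}\sum_kb_k\mathbf 1\{u,u'\text{ share a level-}k\text{ cell}\}.
$$

Let $\mathbb Q_i$ be the law of the $n$ observations given $U\in E_i$. Two independent uniform grid points of $E_i$ share a level-$k$ cell with probability $4/M_k$. Split according to the finest shared level to obtain

$$
\chi^2\big(\mathbb Q_i\Vert(Q^\circ)^{\otimes n}\big)
\le\sum_k\frac4{M_k}e^{(b_1+\dots+b_k)/12}\le4\sum_ke^{-b_k/2}\le\frac1{16}.
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$.

The posterior probability $\alpha$ of $E_1$ satisfies $\mathbb E|2\alpha-1|=\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)$. Thus $\alpha\in[1/4,3/4]$ with probability at least $1/2$. On this event, the posterior variance of $U$ is at least $3/64$. The posterior mean of $p$ is the posterior law of $U$, so $N$ vanishes there. Since $N(\delta_U)=L$ and $N\le L$, Lemma B.1 gives $\mathfrak R(n)\ge\kappa L/4$.

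Combine this with (B.3). Positivity of $\omega(1/n)$ follows from $\mathfrak R(n)>0$ and Theorem 1. ∎

*Proof of Theorem 2(a).* Apply (b) with $w(t)=\min(t,2)$. By (A.9), the resulting family has $\mathfrak R(n)\ge cn\log(1+d/n)\,\omega(1/n)$, and Theorem 1 again gives $\omega(1/n)>0$. For $d\ge2$ and $n\ge2048$, choose whichever of this family and the one in (c) has the larger ratio. For $n<2048$, the term $\log^*n\le4$ is absorbed into the constant. ∎

## Appendix C. Regression Models

### C.1 Linear Probability Models

*Proof of Proposition 1.* For $s,s'\in[\zeta,1-\zeta]$,

$$
(s-s')^2\le H^2(\mathrm{Ber}(s),\mathrm{Ber}(s'))\le(s-s')^2/(2\zeta).
$$

Also $\zeta/2\le v_0\le1/4$. By the projection property, any two laws with task values $\theta\pm u$ satisfy $H^2\ge2\zeta\,u^\top Fu$. In particular, the law determines $\theta$, and the model is a convex $d$-task family.

The pair with regression functions $\eta_0+(\theta\pm u)^\top\widetilde z$ belongs to the model and has $H^2\le u^\top Fu/(2\zeta)$. Using

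$$
R^\star=\tfrac12-\mathbb E_Q|\eta-\tfrac12|,\qquad |s+v|+|s-v|-2|s|=2(|v|-|s|)_+,
$$

we find that its separation is the objective in (5). By Lemma A.1, applied to the hull of four laws, every other pair with these task values has the same separation. Hence

$$
\omega(2\zeta t)\le\Omega_F(t)\le\omega(t/(2\zeta)).
$$

Equation (A.4) gives $\Omega_F(t)\asymp_\zeta\omega(t)$ for all $t>0$. Apply Theorem 1. ∎

### C.2 Logistic Models

*Proof of Proposition 2.* Only the upper bound needs proof. For a logit $f$, let $\widetilde P_f$ have feature law $Q$ and label probability $\frac12+f/(4B)$. These laws form a convex $d$-task family, with modulus $\widetilde\omega$.

The two models have the same Bayes classifiers. Their excess risks weight disagreement by $|\tanh(f/2)|$ and $|f|/(2B)$, which are comparable with constants depending on $B$. Both squared Hellinger distances are likewise comparable to $\Vert f-f'\Vert_{L^2(Q)}^2$. Therefore $\widetilde\omega(c_B/n)\le C_B\,\omega(1/n)$ for a sufficiently small $c_B>0$.

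Let $e(x)$ list an orthonormal basis of the span of differences of logits. Let $\sigma$ be the logistic function, and put $M(f)=\mathbb E_Q[\sigma(f)e]$. The statistic $\widehat M=n^{-1}\sum_iY_ie(X_i)$ satisfies $\mathbb E\Vert\widehat M-M(f)\Vert^2\le d/n$. Since $(\sigma(f)-\sigma(f'))(f-f')\ge\sigma'(B)(f-f')^2$, Cauchy–Schwarz gives

$$
\Vert M(f)-M(f')\Vert\ge\sigma'(B)\Vert f-f'\Vert_{L^2(Q)}.
$$

Under any finite prior, the support point whose value of $M$ is nearest to $\widehat M$ thus has mean squared error at most $C_Bd/n$. The posterior mean $\bar f$ does at least as well. Hence $\mathbb E\,\mathrm{KL}(\widetilde P_f\Vert\widetilde P_{\bar f})\le C_Bd/n$.

In the linear model, the posterior expected excess risk of $\mathbf 1\{\bar f\ge0\}$ is the gap $G$ of the posterior law of $\widetilde P_f$. Lemma A.3 with $t=c_B/n$ bounds its expectation by $C_Bd\,\omega(1/n)$. Transfer this bound to the logistic excess risk and apply (A.1). ∎
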